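\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cell}{\operatorname{cell}}
\newcommand{\Ch}{\operatorname{Ch}}

\title{The Cost of Group-Strategyproofness\\ in Combinatorial Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far randomization, approximation and market size can overturn the dictatorship theorems for assigning bundles without money. We measure the cost of an incentive constraint by the number of agents who must be exempted from envy-freeness up to one object. Suppose that there are $n$ agents and $m$ goods, that every capacity is at least $n/m$, and that feasibility and efficiency may fail by a $1/m$ fraction of each capacity. If the designer only needs to stop deviations that strictly benefit every member of a group, then $O(m^6)$ exemptions suffice in large markets. Full group-strategyproofness is far more costly. For large $m$ and every $n\ge m$, there are capacities for which any lottery over group-strategyproof mechanisms must exempt more than $\min\{n/m,\,2^{m^{1/50}}\}$ agents, with high probability, at some monotone preference profile. This bound covers offline mechanisms and needs no computational assumption. Conversely, we give an exactly group-strategyproof online mechanism that, with high probability, exempts $2^{O(m^2)}$ agents and implements a dynamic approximate competitive equilibrium from equal incomes when arrivals are random and the market is large enough. The lower bound comes from turning a group-strategyproof mechanism into a query algorithm for Brouwer fixed points.
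\end{abstract}

\section{Introduction}

Course seats, daycare places and airport slots are assigned in bundles and without money, often to participants who can coordinate their reports. A designer would therefore like her mechanism to be \emph{group-strategyproof}: no group should be able to help one of its members without hurting another. With one unit of each good and unrestricted strict preferences, this requirement and Pareto efficiency leave only sequential dictatorships \citep{papai2001,ehlers2003}.

The usual response is to accept small errors in a large market. \citet{budish2011} showed that an approximate competitive equilibrium from equal incomes is nearly efficient and envy-free up to one object (EF1), and that it is hard for an individual to manipulate when the market is large. \citet{ntv2023} brought this approach to agents who arrive over time. Their online combinatorial assignment mechanism (OCAM) learns prices from an initial sample, which is exempt from the fairness guarantee, and gives later agents random budgets. With random arrivals and large capacities it implements a \emph{dynamic approximate competitive equilibrium from equal incomes} (DACEEI). It is also weakly group-strategyproof up to one object.

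This last guarantee leaves room for a simple kind of collusion. A sample agent can reorder the parts of her ranking that do not affect her own bundle, and so move the prices faced by a friend who arrives later. Can a mechanism rule out such favors and remain approximately fair and efficient? If so, how large must the market be, and how many agents must be exempted?

We show that it can, but only at a superpolynomial cost. Let $\eps$ be the fraction of each capacity by which feasibility and efficiency may fail. Our main result (Theorem~\ref{thm:main}) concerns small $\eps$ and any market with at least $1/\eps$ agents and $1/\eps$ goods. For suitable capacities, each at least $\eps n$, every lottery over group-strategyproof mechanisms has a monotone profile at which, with high probability, it either exceeds the tolerance $\eps$ or must exempt more than
\[
\min\bigl\{\eps n,\ 2^{\eps^{-1/50}}\bigr\}
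\]
agents from EF1. The mechanism may see all reports at once, treat agents and goods asymmetrically, and use unlimited computation.

Theorem~\ref{thm:upper} gives two online mechanisms for comparison. For $\eps=1/m$, capacities of at least $n/m$ and large $n$, the worst-case number of exemptions is as follows (Corollary~\ref{cor:sep}).
\begin{center}
\begin{tabular}{ll}
\hline
Ex-post incentive constraint & Agents exempt from EF1\\
\hline
Weak group-strategyproofness & $O(m^6)$\\
Group-strategyproofness & between $2^{m^{1/50}}$ and $2^{O(m^2)}$\\
\hline
\end{tabular}
\end{center}

A lower bound of this kind faces two obstacles. First, the classical proofs characterize mechanisms using exact efficiency or neutrality, and we assume neither. Second, suitable mechanisms do exist in very large markets, so the argument must be quantitative. We proceed in two steps.

First, we encode a fixed-point problem in an economy (Theorem~\ref{thm:embed}). The problem is given by a very large table, each entry of which affects only one stretch of some agents' rankings. We show that every approximately fair and efficient allocation locates a fixed point, whether or not it comes from a pseudomarket.

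Second, we show that a group-strategyproof mechanism cannot use much of the table (Proposition~\ref{prop:sim}). Its outcome stays the same as long as each agent's set of preferred bundles stays the same. In our economies, that set depends on at most one entry per agent. A mechanism with $s$ exemptions then yields an algorithm that finds an approximate fixed point by reading $(s+1)^3$ entries, whereas exponentially many are known to be necessary.

The result is asymptotic, and we have not optimized the exponent $1/50$. The hard preferences involve complementarities. The bound is superpolynomial in $1/\eps$; it does not settle how the cost grows with $m$ when $\eps$ is fixed.

\subsection{Related literature}

The first related strand concerns impossibility results for strategyproof and nonbossy mechanisms. Under strict preferences these are the group-strategyproof mechanisms \citep{papai2000}. Besides the dictatorship theorems, the closest result is due to \citet{babaioff2024}. They replace efficiency by neutrality and show that a deterministic EF1 mechanism must then discard almost all goods when goods are numerous and come in single units. In exchange economies, \citet{barbera1995} show under anonymity and further conditions that inefficiency persists as the economy grows. We allow many units, randomization and exemptions, and impose no symmetry. \citet{bade2016} studies groups that compare lotteries, whereas our groups compare realized bundles.

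The second strand concerns incentives in large markets \citep{azevedo2019,hashimoto2018,echenique2026,nguyen2026}. Closest to our setting, \citet{ntv2025} develop equilibrium with continuous random incomes. They give a mechanism in which, with probability close to one, truthtelling is dominant for every agent. These results concern individual deviations. Our polynomial benchmark combines random incomes with the familiar method of learning prices from a sample \citep{agrawal2014,hsu2016}, and we include it only to establish the separation.

Finally, we borrow several techniques. The query lower bound for fixed points is due to \citet{hirsch1989} and, for randomized algorithms, to \citet{babichenko2016}. Our simulation adapts the classical conversion of certificates into decision trees \citep[see][]{buhrman2002}. Reading a point on several shifted grids comes from \citet{daskalakis2009} and \citet{chen2009}, and our table problem is a version of the StrongSperner problem used by \citet{deligkas2022}. \citet{othman2016} encode fixed points in Budish's equilibrium. The idea that additional types can force envy-free and efficient allocations to resemble equilibria appears in \citet{zhou1992} and \citet{trobst2024}. We use an encoding to show that certain mechanisms do not exist, however long they may run.

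\section{Model}

Let $N$ be a set of $n$ agents and $M$ a set of $m$ goods. Good $j$ has a positive integer capacity $c^j$. A \emph{bundle} is a vector $\x\in\{0,1\}^m$, and an \emph{allocation} $\X=(\x_i)_{i\in N}$ gives a bundle to each agent. It is \emph{feasible for} a vector $\cc'$ if $\sum_i\x_i\le\cc'$. We write $[k]=\{1,\dots,k\}$.

The \emph{type} of agent $i$ is a strict order $\succ_i$ on bundles, with weak version $\succeq_i$. Bundles that she cannot consume are ranked below the empty bundle. A type is \emph{monotone} if adding an object always improves a bundle. We write $\Ch_i(A)$ for her favorite bundle in a set $A$.

Fix $N$, $M$ and $\cc$. A \emph{deterministic mechanism} maps profiles of types to allocations. A \emph{mechanism} is a lottery over deterministic mechanisms, drawn independently of the reports. It is \emph{online} if the agents arrive in sequence and no bundle depends on later reports. We regard a random arrival order as part of the lottery. An offline designer can run an online mechanism by drawing the order herself.

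\begin{definition}
A deterministic mechanism is \emph{group-strategyproof} if at no profile can a group change its reports so that all members are weakly better off and some member is strictly better off. It is \emph{weakly group-strategyproof} if no group can make all members strictly better off. A mechanism has either property \emph{ex post} if it is a lottery over deterministic mechanisms with that property.
\end{definition}

Both properties imply exact strategyproofness. Random serial dictatorship is an example of an ex-post group-strategyproof mechanism.

\section{Acceptable allocations}

Since our main result is negative, we ask little of an allocation. Following \citet{budish2011}, $\X$ is \emph{EF1 for} a set $N^*$ of agents if every $i\in N^*$ weakly prefers her bundle to that of any $i'\in N^*$ once at most one suitably chosen object is removed from the latter.

\begin{definition}\label{def:acc}
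An allocation $\X$ is \emph{$(\eps,s)$-acceptable} if
\begin{enumerate}[label=(\roman*)]
\item it is feasible for $(1+\eps)\cc$;
\item it is EF1 for a set containing all but at most $s$ agents; and
\item it is \emph{$\eps$-efficient}: no allocation that is feasible for $(1-\eps)\cc$ is weakly preferred to $\X$ by all agents and strictly preferred by more than half of them.
\end{enumerate}
\end{definition}

The exempt agents may depend on the profile and on the allocation. Condition (iii) fails only if the designer could give up an $\eps$ fraction of every good, harm nobody, and still benefit a majority.

\subsection{Relation to DACEEI}

\begin{definition}[\citealp{ntv2023}]
Number the agents by arrival. An allocation $\X$, budgets $(b_i)$ and prices $\p\ge0$ form an \emph{$(\eps_b,\eps_n,\eps_f)$-DACEEI} if, for every integer $k\in[\eps_nn,n]$,
\begin{enumerate}[label=(\roman*)]
\item $b_k\in[1-\eps_b,1]$ and $\x_k=\Ch_k(\{\x:\p\cdot\x\le b_k\})$;
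\item $\sum_{i\le k}x_i^j\le(1+\eps_f)kc^j/n$ for every good $j$; and
\item $\sum_{i\le k}x_i^j\ge(1-\eps_f)kc^j/n$ for every good $j$ with $p^j>0$.
\end{enumerate}
\end{definition}

The standard arguments show that equilibria are acceptable.

\begin{proposition}\label{prop:eq}
Let $0<\eps<1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that a set $N^*$ of at least $n/2$ agents receive their favorite affordable bundles at prices $\p\ge0$ and budgets in $[1-1/m,1]$. Suppose also that they consume at least $(1-\eps)c^j$ of each good with $p^j>0$. Then the allocation is EF1 for $N^*$ and $\eps$-efficient.
\item If $\eps_b\le1/m$ and $n\ge5/\eps$, then every $(\eps_b,\eps/5,\eps/5)$-DACEEI is $(\eps,\eps n)$-acceptable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A bundle of cost at most $1$ costs at most $1-1/m$ after its most expensive object is removed. This gives EF1. If $(\y_i)$ harms nobody and benefits a majority, it benefits a member of $N^*$. Hence $\sum_{i\in N^*}\p\cdot\y_i>\sum_{i\in N^*}\p\cdot\x_i\ge(1-\eps)\p\cdot\cc$, and $(\y_i)$ is not feasible for $(1-\eps)\cc$.

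(b) Let $k=\lceil\eps n/5\rceil\le2\eps n/5$. The agents before $k$ consume at most $4\eps c^j/5$ of good $j$. Apply (a) to the remaining agents.
\end{proof}

\section{Limits of group-strategyproof implementation}

Section~\ref{sec:embed} encodes a search problem in an economy, and Section~\ref{sec:sim} turns a mechanism into an algorithm for that problem. Section~\ref{sec:main} states the main result. Longer proofs are in the appendix.

\subsection{Encoding fixed points}\label{sec:embed}

Fix positive integers $d$ and $G$. Let $Z=\{0,\dots,G\}^d$, with distances measured in the maximum norm. A \emph{table} is any function $T:Z\to\{0,1\}^d$. One may read $T_h(z)=1$ as an instruction to raise coordinate $h$, and $T_h(z)=0$ as an instruction to lower it. The \emph{cube} of $z$ is $Z\cap(z+\{0,1\}^d)$.

\begin{definition}
A point $z\in Z$ is a \emph{solution} of $T$ if two conditions hold for every $h\in[d]$. If $T_h=0$ throughout the cube of $z$, then $z_h=0$. If $T_h=1$ throughout that cube, then $z_h=G$.
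\end{definition}

\begin{theorem}\label{thm:embed}
There is a number $\eps(d,G)>0$, with $1/\eps(d,G)=O(d^{49})$ when $G=O(d)$, such that the following holds for all $0<\eps\le\eps(d,G)$ and $m,n\ge1/\eps$. There are capacities $c^j\in[\eps n,n]$, a set of more than $2\eps n$ agents called \emph{readers}, and a partial map $\cell_i$ from bundles to $Z$ for each reader $i$. For each table $T$ there is a monotone profile $\succ^T$ with at most $1/\eps$ distinct types. These objects have two properties.
\begin{enumerate}[label=(\alph*)]
\item Only the readers' types depend on $T$. The set of bundles that reader $i$ prefers to $\x$ depends on $T$ only through the entry $T(\cell_i(\x))$, and not at all if $\cell_i(\x)$ is undefined.
\item Suppose that, at $\succ^T$, the allocation $\X$ is feasible for $(1+\eps)\cc$, is $\eps$-efficient, and is EF1 for a set $N^*$ of at least $(1-\eps)n$ agents. Then $T$ has a solution $z^*$ such that, for every reader $i\in N^*$, the point $\cell_i(\x_i)$ is defined and within distance $d$ of $z^*$.
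\end{enumerate}
\end{theorem}

The construction uses envy to do the work of a budget constraint. Efficiency gives each commodity a shadow price in terms of a numeraire, and the shadow prices of $d$ \emph{dials} represent a point of $Z$. When a combination of commodities is cheap, efficiency puts it, with units to spare, in the hands of a \emph{sponsor}. By EF1, everyone is then entitled to something at least as good. When a combination is expensive, a \emph{guard} goes without it and would envy anyone who held it along with much numeraire. Sponsors and guards confine the readers to bundles that name the current point. The readers' demand for the dials then follows the table, and can be balanced only at a solution.

\subsection{From mechanisms to queries}\label{sec:sim}

Incentives enter only through Maskin monotonicity. The following fact is well known \citep[see, e.g.,][]{takamiya2001}.

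\begin{lemma}\label{lem:mono}
Let $\varphi$ be a deterministic group-strategyproof mechanism and let $\X=\varphi(\succ)$. If $\{\y:\y\succ'_i\x_i\}\subseteq\{\y:\y\succ_i\x_i\}$ for every $i$, then $\varphi(\succ')=\X$.
\end{lemma}

\begin{proof}
It suffices to change the type of one agent $i$ at a time. Suppose her bundle becomes $\y\ne\x_i$. Strategyproofness at her new type gives $\y\succ_i'\x_i$. Then $\y\succ_i\x_i$, contrary to strategyproofness at her old type. So her bundle is unchanged. If another agent's bundle changed, that agent would strictly prefer one of the two outcomes, and she and $i$ could profitably deviate from the other.
\end{proof}

By Theorem~\ref{thm:embed}(a), the entries at the readers' cells certify the outcome of the mechanism. By part (b), at most $s$ of these cells are far from a solution when the outcome is $(\eps,s)$-acceptable. Certificates for different outcomes must contradict one another, and an algorithm can exploit this.

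\begin{proposition}\label{prop:sim}
In the setting of Theorem~\ref{thm:embed}, let $\varphi$ be a deterministic group-strategyproof mechanism and let $0\le s\le\eps n$ be an integer. There is an algorithm that reads at most $(s+1)^3$ entries of an unknown table $T$ and has the following property. If $\varphi(\succ^T)$ is $(\eps,s)$-acceptable, then one of the entries read is within distance $2d$ of a solution of $T$.
\end{proposition}

\subsection{The lower bound}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a constant $\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$ and $m,n\ge1/\eps$. Let $H=2^{\eps^{-1/50}}$. There are capacities $c^j\in[\eps n,n]$ such that, for every ex-post group-strategyproof mechanism, there is a monotone profile with at most $1/\eps$ distinct types at which
\[
\Pr\bigl[\text{the allocation is }(\eps,\min\{\eps n,H\})\text{-acceptable}\bigr]<1/H .
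\]
\end{theorem}

The theorem has two immediate consequences. First, let $5/\eps\le n\le H$ and $\eps_b\le 1/m$. By Proposition~\ref{prop:eq}(b), no ex-post group-strategyproof mechanism implements an $(\eps_b,\eps/5,\eps/5)$-DACEEI at every profile, even with probability $1/H$. Thus market size polynomial in $m$, $1/\eps$ and the number of types present is not enough.

Second, no market size removes the need for exemptions. Fix $\eps=\eps_0$ and $m\ge1/\eps_0$. However large $n$ is, there are capacities proportional to $n$ for which ex-post group-strategyproofness is incompatible with EF1 for all agents, approximate feasibility and approximate efficiency.

The proof uses only groups of at most two agents and only monotone reports. It also covers envy-freeness up to $t$ objects whenever $m\ge t/\eps$ (Appendix~\ref{app:together}).

\section{Implementation of DACEEI}

The lower bound suggests that a group-strategyproof mechanism should learn from what agents choose. We now show that this suffices when the sample is large enough.

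\subsection{The choice-based mechanism}

Fix $0<\eps_b\le1/m$, $0<\eps_n\le1$, $0<\eps_f<1/2$ and $0<\delta<1$. For $\p\ge0$ and $b\ge0$, let $A(\p,b)=\{\x:\p\cdot\x\le b\}$, and let $J$ be the number of distinct such \emph{budget sets}. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$, so Sauer's lemma gives $J\le(2^m+1)^{m+1}\le2^{(m+1)^2}$. Set
\[
\rho=\min\Bigl\{1,\min_j\frac{c^j}{n}\Bigr\},\qquad
\eta=\frac{\rho\,\eps_f}{10},\qquad
s_0=\Bigl\lceil\frac1{2\eta^2}\ln\frac{6mJ}{\delta\eta^2}\Bigr\rceil .
\]
Each arriving agent is offered a menu. Bundles containing an exhausted good are deleted from it, and she receives her favorite remaining bundle. The \emph{choice-based mechanism} sets the menus as follows.
\begin{enumerate}
\item The first $s=Js_0$ agents form the sample. Divide their positions in advance into $J$ blocks of size $s_0$, one for each budget set $A$. Offer $A$ to the agents in its block, and let $\hat D(A)$ be their average bundle.
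\item Let $\hat F(\p)=\mathbb E\,\hat D(A(\p,b))$, where $b$ is uniform on $[1-\eps_b,1]$. By a fixed rule that depends only on $\hat D$, select $\p\ge0$ such that
\begin{equation}\label{eq:clear}
\hat F^j(\p)\le(1-\eps_f/2)\,c^j/n\quad\text{for all $j$, with equality if $p^j>0$.}
\end{equation}
\item Offer each later agent $i$ the menu $A(\p,b_i)$. The budgets $b_i$ are drawn in advance, independently and uniformly from $[1-\eps_b,1]$.
\end{enumerate}
Condition~\eqref{eq:clear} is the market clearing in expectation of \citet{ntv2023,ntv2025}, applied to estimated demand. Appendix~\ref{app:upper} shows that such prices exist.

The \emph{report-based mechanism} differs only in Step 1. Its sample has $s=s_0$ agents, who are offered all bundles. For every $A$, it computes $\hat D(A)$ as the average of $\Ch_i(A)$ over their reported types.

\subsection{Properties of the mechanisms}

\begin{theorem}\label{thm:upper}
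Both mechanisms are online and always feasible for $\cc$. Moreover,
\begin{enumerate}[label=(\alph*)]
\item the choice-based mechanism is ex-post group-strategyproof;
\item the report-based mechanism is ex-post weakly group-strategyproof.
\end{enumerate}
Suppose that the arrival order is uniformly random and $\eps_nn\ge s/\eta$, where $s$ is the sample size of the mechanism. Then at every profile, with probability at least $1-\delta$, its outcome is an $(\eps_b,\eps_n,\eps_f)$-DACEEI and is $(2\eps_f,s)$-acceptable.
\end{theorem}

To compare the two incentive constraints, let $s^*(m)$ be the least integer $s$ with the following property. For all sufficiently large $n$ and all capacities $c^j\ge n/m$, some ex-post group-strategyproof mechanism is $(1/m,s)$-acceptable with probability at least $2/3$ at every profile. Define $s^*_{\rm weak}(m)$ in the same way for ex-post weak group-strategyproofness.

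\begin{corollary}\label{cor:sep}
For large $m$, $s^*_{\rm weak}(m)=O(m^6)$ and $2^{m^{1/50}}\le s^*(m)\le2^{O(m^2)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=1/m$. Apply Theorem~\ref{thm:upper} with $\eps_f=1/(2m)$ and $\delta=1/m$, so that $\eta\ge1/(20m^2)$ and $s_0=O(m^6)$.
\end{proof}

\section{Conclusion}

Large markets can reconcile exact group-strategyproofness with approximate fairness and efficiency. In the worst case, however, they must be superpolynomially larger than weak group-strategyproofness requires. The gap arises because a weakly group-strategyproof mechanism can use a sample agent's whole ranking, including comparisons that she could change at no cost to herself.

Three questions remain open. The exponents in Corollary~\ref{cor:sep} are far apart. We do not know whether polynomially many exemptions suffice when $\eps$ is fixed and $m$ grows. It would also be useful to find preference domains, such as additive ones, on which the gap disappears.

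\newpage
\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{Proof of Theorem~\ref{thm:embed}: Encoding fixed points}

\subsection{Step 1: The economy}

\paragraph{Parameters.} Set
\begin{gather*}
L=2d+2,\quad K=GL,\quad C=1+d+dK,\quad R=110dK,\quad \Lambda=6400d^2K^3LR,\\
w=32\Lambda C(R+1),\quad a=10dKw,\quad B=40Ka,\quad U=2B,\quad \eps(d,G)=\frac1{10CU^2}.
\end{gather*}
If $G=O(d)$, then $K=O(d^2)$, $C,R=O(d^3)$, $\Lambda=O(d^{12})$, $w=O(d^{18})$ and $U=O(d^{23})$. Hence $1/\eps(d,G)=O(d^{49})$.

Let $\mu$ be the largest multiple of $4C(R+1)U$ that is at most $n/\Lambda$. Put $\nu=4RK\mu$ and $\xi=6dL\nu$. Since $n\ge1/\eps\ge10CU^2$ and $U\ge w$, we have
\begin{equation}\label{eq:small}
\mu\ge\frac n{2\Lambda},\qquad \eps n\ge1,\qquad \eps nU\le\frac\mu4,\qquad \eps\le\frac1{1000K},\qquad n\ge B.
\end{equation}

\paragraph{Commodities.} There are $C$ commodities: a \emph{numeraire}, indexed by $0$; a \emph{dial} $o_h$ for each $h\in[d]$; and a \emph{signal} $\sigma_{hk}$ for each $h\in[d]$ and $k\in[K]$. Their supplies are
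\[
S(0)=U\lfloor n/2\rfloor,\qquad S(o_h)=RK\xi+(d+1)\nu,\qquad S(\sigma_{hk})=3dL\nu .
\]
All are multiples of $U$. Commodity $g$ consists of $U$ goods, each of capacity $S(g)/U$. The other $m-CU$ goods are dummies of capacity $n$. The \emph{quantity vector} $\q\in\{0,\dots,U\}^C$ of a bundle counts its goods of each commodity.

Each agent has a nondecreasing utility function $u_i$ on quantity vectors. She ranks bundles by utility, and breaks ties in favor of the larger value of $\sum_j2^jx^j$. This ranking is strict and monotone. Agents are either bidders or clients.

\paragraph{Bidders.} A \emph{bid} $(g,r,v)$ asks for $r$ units of commodity $g$ at a \emph{unit value} $v$. It is \emph{met} if $q^g\ge r$, and its \emph{worth} is $rv$. A bidder's utility is $q^0$ plus the worth of her bids that are met. For $h\in[d]$ and $k\in[K]$, there are $\mu$ agents of each of the following types.
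\begin{center}
\begin{tabular}{ll}
\hline
Type & Bids\\
\hline
signal guard $(h,k)$ & $(\sigma_{hk},1,3a)$\\
dial guard $(h,k)$ & $(o_h,R-1,(2k+1)w)$\\
relay sponsor $(h,k)$ & $(o_h,R+1,2kw)$ and $(\sigma_{hk},2,4a)$\\
reader sponsor $h$ & $(o_h,2,2Kw)$ and $(\sigma,3,w)$ for each of the $dK$ signals $\sigma$\\
\hline
\end{tabular}
\end{center}
We record three facts about these bids.
\begin{enumerate}[label=(B\arabic*)]
\item Unit values are multiples of $w$, and no type has two bids on one commodity.
\item The bids of any one bidder have total worth at most $330dK^2w\le B-7a$. For a reader sponsor the total is at most $7dKw=0.7a$.
\item All bidders together ask for at most $\nu-\mu$ units of any commodity. Indeed, they ask for $(2RK+2)\mu$ units of a dial and $(3d+3)\mu$ units of a signal.
\end{enumerate}

\paragraph{Clients.} A client has a ranked list of quantity vectors, called \emph{targets}. The lowest target is the zero vector. The highest is the \emph{jackpot}, which consists of $U$ units of numeraire. Her \emph{best target} at $\q$ is the highest target that is at most $\q$. Number the targets from the bottom. Her utility is $q^0$ plus $U+1$ times the number of her best target. Thus she cares first about her best target and then about numeraire. There are two kinds of client.

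For each $h\in[d]$ and $k\in[K]$, there are $\xi$ \emph{relays} of type $(h,k)$. A relay has two further targets. The \emph{low} target is $R$ units of $o_h$. The \emph{high} target, which ranks above it, consists of $R$ units of $o_h$, one unit of $\sigma_{hk}$ and $B-\tau_k$ units of numeraire, where
\[
\tau_k=2kw(R+1)+9a<B.
\]

For each $h\in[d]$ and $\ell\in[L]$, there are $\nu$ \emph{readers} of type $(h,\ell)$. A reader has a further target $(z,b)$ for each $z\in Z$ and $b\in\{0,1\}$. It consists of
\begin{itemize}
\item $B-a-b$ units of numeraire and $b$ units of $o_h$; and
\item two units of the signal $\sigma_{h',(z_{h'}-1)L+\ell}$ for every $h'\in[d]$ with $z_{h'}\ge1$.
\end{itemize}
Fix a linear order on $Z$ in which points with a larger coordinate sum are higher. Targets with different $z$ are ranked by this order. Of the two targets with the same $z$, the one with $b=T_h(z)$ is higher. This is the only use of $T$.

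\paragraph{Savers.} The agents listed so far number at most
\[
4dK\mu+dL\nu+dK\xi\le8d^2KL\nu=\frac{\Lambda\mu}{200K}\le\frac n{200K}.
\]
All remaining agents are \emph{savers}, that is, bidders with no bids.

This count gives $\mu\le S(g)\le nU$ for every $g$. By~\eqref{eq:small}, all capacities lie in $[\eps n,n]$ and there are more than $2\eps n$ readers. There are at most $10C\le1/\eps$ types.

\paragraph{Proof of part (a).} For a reader $i$, let $\cell_i(\x)$ be the highest $z$ such that $\x$ contains one of her targets $(z,0)$ and $(z,1)$, if there is such a $z$. This map does not depend on $T$. Consider her comparison of $\x$ with another bundle. It does not depend on $T$ if either bundle contains the jackpot, if either has no cell, or if their cells differ. Otherwise both have the same cell $z$, and $T_h(z)$ determines the comparison. This proves (a).

\subsection{Step 2: Bounding holdings of the numeraire}

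From now on, fix $T$, $\X$ and $N^*$ as in part (b). Call the agents in $N^*$ \emph{regular}, and let $\q_i$ be the quantity vector of $\x_i$. Approximate feasibility gives $\sum_iq_i^g\le(1+\eps)S(g)$ for every $g$. We use EF1 only through its consequence
\begin{equation}\label{eq:ef}
u_i(\q_i)\ge u_i\bigl((\q_{i'}-\mathbf 1)^+\bigr)\qquad\text{for all regular $i,i'$},
\end{equation}
where $\mathbf 1$ has one unit of every commodity.

Let $\beta$ be the least amount of numeraire held by a regular saver. At least $(1-\frac1{200K}-\eps)n$ savers are regular, and $S(0)\le Bn$. By~\eqref{eq:small},
\[
\beta\le\frac{(1+\eps)B}{1-\frac1{200K}-\eps}\le B+\frac B{100K}=B+0.4a .
\]
Applying~\eqref{eq:ef} to a saver who holds $\beta$, we obtain
\begin{equation}\label{eq:upper}
q_i^0\le\beta+1\le B+a\qquad\text{for all regular $i$.}
\end{equation}
So no regular client has the jackpot. By (B2), every regular bidder has utility below $U$.

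The next lemma is our only use of efficiency.

\begin{lemma}\label{lem:surplus}
There are no quantity vectors $(\y_i)_{i\in N^*}$ such that $u_i(\y_i)\ge u_i(\q_i)$ and $y_i^0<U$ for all $i\in N^*$, and
\[
\sum_{i\in N^*}y_i^0\le S(0)-3n,\qquad \sum_{i\in N^*}y_i^g\le(1+\eps)S(g)\quad\text{for all }g\ne0 .
\]
\end{lemma}

\begin{proof}
Suppose there are. Add one unit of numeraire to each $\y_i$. Every regular agent now has strictly higher utility than at $\q_i$.

Consider each $g\ne0$ in turn. While its total exceeds $S(g)-3\eps nU$, which is positive by~\eqref{eq:small}, choose a regular agent who holds $g$. Replace her vector by $U$ units of numeraire and nothing else. By the observations after~\eqref{eq:upper}, she is still strictly better off than at $\q_i$. The initial excess is at most $4\eps nU$, so each commodity needs at most $5\eps nU$ replacements. At the end, the total amount of numeraire is at most
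\[
S(0)-3n+n+5\eps nCU^2\le S(0)-n\le S(0)-3\eps nU .
\]

Turn the vectors into bundles by dealing the $U$ goods of each commodity cyclically, serving one agent after another. No agent receives a good twice. A good of capacity $c$ is used at most $c-3\eps n+1\le c-2\eps n$ times. Let the at most $\eps n$ other agents keep their bundles from $\X$. Then every good, including every dummy, is used at most $c-\eps n\le(1-\eps)c$ times. Nobody is worse off and all regular agents are better off, contrary to $\eps$-efficiency.
\end{proof}

If $\beta+1\le B-4$, the regular agents hold at most $(B-4)n\le S(0)-3n$ units of numeraire, because $S(0)\ge Bn-B$ and $n\ge B$. Lemma~\ref{lem:surplus} with $\y_i=\q_i$ rules this out. Hence $\beta\ge B-4$, and comparison with a saver in~\eqref{eq:ef} gives
\begin{equation}\label{eq:lower}
u_i(\q_i)\ge B-5\qquad\text{for every regular bidder $i$.}
\end{equation}

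\subsection{Step 3: Shadow prices}

Call a bid of some type \emph{rationed} if it is unmet for at least $\mu/(4C)$ regular agents of that type. For $g\ne0$, let $P(g)$ be the largest unit value of a rationed bid on $g$, or $0$ if there is none.

A bidder's \emph{useful consumption} of $g$ is the quantity of her bid on $g$ if she has one and it is met, and $0$ otherwise. A client's useful consumption of $g$ is the quantity of $g$ in her best target. Reducing a holding of $g\neq 0$ to its useful consumption does not change utility.

\begin{lemma}\label{lem:price}
\begin{enumerate}[label=(\alph*)]
\item Every sponsor type has a regular member for whom all bids $(g,r,v)$ with $v>P(g)$ are met.
\item A bid $(g,r',v')$ with $v'<P(g)$ is unmet for some regular member of its type.
\item If the regular agents' useful consumption of $g$ totals at most $S(g)-\mu$, then $P(g)=0$.
\end{enumerate}
\end{lemma}

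\begin{proof}
Each guard or sponsor type has at least $3\mu/4$ regular members, by~\eqref{eq:small}. It has at most $C$ bids, and a bid with $v>P(g)$ is not rationed. This proves (a).

For (b) and (c), suppose that $P(g)>0$, and let $(g,r,v)$ be a rationed bid with $v=P(g)$. Call the regular agents for whom this bid is unmet \emph{buyers}. By~\eqref{eq:lower} and (B2), each buyer holds at least $rv$ units of numeraire. She is no worse off if she gives these up and her holding of $g$ is raised to $r$.

Put $t=\mu/(4C(R+1))$. This is an integer, and $tw=8\Lambda\mu\ge4n$. The regular agents hold at most $(1+\eps)S(0)\le S(0)+n$ units of numeraire. To contradict Lemma~\ref{lem:surplus}, it therefore suffices to save $tw$ units while keeping its other conditions.

Suppose that (b) fails. Then all regular members of another type have a met bid $(g,r',v')$ with $v'\le v-w$. Take $r'$ units of $g$ from each of $tr$ of them, and give each $r'v'$ units of numeraire. Their utilities do not fall. Their numeraire stays below $U$, since it is at most their former utility. Now serve $tr'$ buyers. There are enough agents on both sides because $tr,tr'\le\mu/(4C)$. The total of $g$ does not rise, and we save $trr'(v-v')\ge tw$ units of numeraire.

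Suppose that (c) fails. Reduce all regular holdings of $g$ to useful consumption, and serve $t$ buyers. The total of $g$ is at most $S(g)-\mu+tr\le S(g)$, and we save $trv\ge tw$ units of numeraire.
\end{proof}

\subsection{Step 4: From dials to signals}

Define the \emph{setting} of dial $h$ as $\kappa_h=\lfloor P(o_h)/(2w)\rfloor\in\{0,\dots,K\}$.

\begin{lemma}\label{lem:signal}
Let $h\in[d]$ and $k\in[K]$.
\begin{enumerate}[label=(\alph*)]
\item If $k<\kappa_h$, then $P(\sigma_{hk})=0$.
\item If $k>\kappa_h$, then no regular agent holds both at least $B-a-1$ units of numeraire and at least two units of $\sigma_{hk}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $P(o_h)>(2k+1)w$. By Lemma~\ref{lem:price}(b), the bid of some regular dial guard $(h,k)$ is unmet. Her utility is at most $B+a$ by~\eqref{eq:upper}. If a regular relay $(h,k)$ held the high target, then~\eqref{eq:ef} would make the guard's utility at least
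\[
B-\tau_k-1+(2k+1)w(R-1)=B-9a-1+w(R-4k-1)\ge B+1.5a-1,
\]
since $R-4k-1\ge105dK$. This is a contradiction. So among regular agents, only readers and bidders have useful consumption of $\sigma_{hk}$. By (B3), it totals at most $2dL\nu+\nu-\mu\le S(\sigma_{hk})-\mu$. Now apply Lemma~\ref{lem:price}(c).

(b) Here $P(o_h)<2kw$. Suppose that $P(\sigma_{hk})<4a$. By Lemma~\ref{lem:price}(a), both bids of some regular relay sponsor $(h,k)$ are met. By~\eqref{eq:lower}, her numeraire is at least
\[
B-5-2kw(R+1)-8a\ge B-\tau_k+1 .
\]
Her vector thus contains the high target of relay $(h,k)$ even after $\mathbf 1$ is subtracted. By~\eqref{eq:ef}, every regular relay $(h,k)$ holds the high target, since none has the jackpot. These relays hold at least $\xi-\eps n=2S(\sigma_{hk})-\eps n>(1+\eps)S(\sigma_{hk})$ units of the signal, which is impossible.

Therefore $P(\sigma_{hk})\ge4a$. By Lemma~\ref{lem:price}(b), the bid of some regular signal guard $(h,k)$ is unmet, so her utility is at most $B+a$. If some regular agent had the holdings described in (b), then~\eqref{eq:ef} would make it at least $B-a-2+3a>B+a$.
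\end{proof}

\subsection{Step 5: Locating a solution}\label{app:together}

Let $z^*_h=\lfloor\kappa_h/L\rfloor$ for each $h$. For $\ell\in[L]$, define $\underline z^\ell,\overline z^\ell\in Z$ by
\[
\underline z^\ell_h=\bigl|\{t\in[G]:(t-1)L+\ell<\kappa_h\}\bigr|,\qquad
\overline z^\ell_h=\bigl|\{t\in[G]:(t-1)L+\ell\le\kappa_h\}\bigr| .
\]
The point $\overline z^\ell$ lies in the cube of $z^*$, and $\overline z^\ell-\underline z^\ell\in\{0,1\}^d$. Call $\ell$ \emph{clean} if $\underline z^\ell=\overline z^\ell$. Each coordinate makes at most one $\ell$ unclean. So at most $d$ values of $\ell$ are unclean, and at least $d+2$ are clean.

\paragraph{The readers' targets.} Fix $h$, and take a regular reader sponsor $h$ as in Lemma~\ref{lem:price}(a). By Lemma~\ref{lem:signal}(a), she holds at least three units of every signal $\sigma_{h'k}$ with $k<\kappa_{h'}$. By~\eqref{eq:lower} and (B2), she holds at least $B-5-0.7a\ge B-a+1$ units of numeraire. If $\kappa_h<K$, then $P(o_h)<2Kw$, so she also holds at least two units of $o_h$.

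Now let $i$ be a regular reader of type $(h,\ell)$. By~\eqref{eq:ef}, her best target is at least as high as $(\underline z^\ell,0)$. If $\kappa_h<K$, it is also at least as high as $(\underline z^\ell,1)$. It is not the jackpot, so it has the form $(z,b)$ with $z=\cell_i(\x_i)$. The coordinate sum of $z$ is at least that of $\underline z^\ell$, while Lemma~\ref{lem:signal}(b) gives $z\le\overline z^\ell$.

It follows that $0\le\overline z^\ell_{h'}-z_{h'}\le d$ for every $h'$. Hence $z$ is within distance $d$ of $z^*$, as part (b) requires. If $\ell$ is clean, then $z=\overline z^\ell$, and
\begin{equation}\label{eq:bit}
b=0\ \text{ if }T_h(\overline z^\ell)=0,\qquad b=1\ \text{ if }T_h(\overline z^\ell)=1\text{ and }\kappa_h<K .
\end{equation}

\paragraph{The point $z^*$ is a solution.} Suppose that $T_h=0$ throughout the cube of $z^*$. By~\eqref{eq:bit}, regular readers with clean $\ell$ have no useful consumption of $o_h$. Adding up relays, other readers and bidders, the regular agents' useful consumption of $o_h$ is at most
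\[
RK\xi+d\nu+(\nu-\mu)=S(o_h)-\mu .
\]
Lemma~\ref{lem:price}(c) gives $P(o_h)=0$, so $z^*_h=0$.

Suppose instead that $T_h=1$ throughout the cube and that $\kappa_h<K$. By Lemma~\ref{lem:price}(a), some regular relay sponsor $(h,K)$ holds at least $R+1$ units of $o_h$. By~\eqref{eq:ef}, every regular relay $(h,k)$, for every $k$, holds at least $R$ units. By~\eqref{eq:bit}, every regular reader $(h,\ell)$ with clean $\ell$ holds at least one unit. Total holdings of $o_h$ are therefore at least
\[
RK\xi+(d+2)\nu-R\eps n=S(o_h)+\nu-R\eps n>(1+\eps)S(o_h),
\]
because $R\eps n+\eps S(o_h)\le2\eps nU<\nu$. This is impossible. Hence $\kappa_h=K$ and $z^*_h=G$, which completes the proof of Theorem~\ref{thm:embed}. \qed

\paragraph{Envy-freeness up to $t$ objects.} Suppose that $m\ge t/\eps$. Let each commodity consist of $tU$ goods with the same capacities as before. Define its quantity in a bundle as the number of its goods divided by $t$, rounded down. Removing $t$ objects lowers each quantity by at most one, so envy-freeness up to $t$ objects implies~\eqref{eq:ef}. In Lemma~\ref{lem:surplus}, deal the goods in packs of $t$. The rest of the argument is unchanged.

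\section{Query and concentration bounds}

We use two published results.

\begin{theorem}[\citealp{babichenko2016}]\label{thm:bab}
There are constants $\lambda,\eta_0,\gamma>0$ such that the following holds for all large $d$. Consider a randomized algorithm that queries values of $f:[0,1]^d\to[0,1]^d$. Suppose that, for every $f$ that is $\lambda$-Lipschitz in the maximum norm, it returns a point $y$ with $\|f(y)-y\|_\infty\le\eta_0$ with probability at least $2/3$. Then it makes at least $2^{\gamma d}$ queries in the worst case.
\end{theorem}

\begin{theorem}[\citealp{hoeffding1963}]\label{thm:hoef}
Let $Y_1,\dots,Y_r\in[0,1]$ be independent, or a uniform sample without replacement from a finite population. Then their sum differs from its expectation by more than $\eta r$ with probability at most $2\exp(-2\eta^2r)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Step 1: Proof of Proposition~\ref{prop:sim}}

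Call a table $T$ \emph{good} if $\varphi(\succ^T)$ is $(\eps,s)$-acceptable. For each good $T$, fix a set $N^*(T)$ witnessing Definition~\ref{def:acc}(ii) and a solution $z(T)$ given by Theorem~\ref{thm:embed}(b). Let $V(T)\subseteq Z$ be the ball of radius $d$ around $z(T)$. Let $E(T)$ be the set of cells of the bundles given to readers outside $N^*(T)$. Then $|E(T)|\le s$, and the cell of every reader who has one lies in $Q(T)=V(T)\cup E(T)$.

\begin{lemma}\label{lem:conflict}
If $T$ and $T'$ are good and $V(T)\cap V(T')=\emptyset$, then $T$ and $T'$ differ at some point of $Q(T)\cap Q(T')$.
\end{lemma}

\begin{proof}
Otherwise some table $T''$ agrees with $T$ on $Q(T)$ and with $T'$ on $Q(T')$. Theorem~\ref{thm:embed}(a) and Lemma~\ref{lem:mono} give $\varphi(\succ^T)=\varphi(\succ^{T''})=\varphi(\succ^{T'})$. This does not require $T''$ to be good. There are more than $2s$ readers, so one of them belongs to both $N^*(T)$ and $N^*(T')$. The cell of her bundle lies in both balls, a contradiction.
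\end{proof}

The algorithm runs for $s+1$ rounds. In each round it considers the good tables that agree with all entries read in earlier rounds. From these it greedily selects tables with pairwise disjoint balls, stopping when it has $s+1$ of them or cannot add another. For each selected table $T'$, it reads the unknown table at $z(T')$ and at every point of $E(T')$. It reads at most $(s+1)^3$ entries in total.

Suppose that the unknown table $T$ is good, but that no entry within distance $2d$ of $z(T)$ is ever read. Consider any round. No selected ball meets $V(T)$, since the center of each selected ball is read. The table $T$ could therefore always be added to the selection, so $s+1$ tables are selected. Their balls are disjoint and $|E(T)|\le s$. Hence one of them, say $T'$, satisfies $V(T')\cap Q(T)=\emptyset$.

By Lemma~\ref{lem:conflict}, $T$ and $T'$ differ at some $z\in Q(T)\cap E(T')$. The entry at $z$ is read in this round. It was not read earlier, because $T'$ agrees with all earlier readings. By our supposition $z\notin V(T)$, so $z\in E(T)$. Thus each of the $s+1$ rounds reads a new point of $E(T)$, contradicting $|E(T)|\le s$. \qed

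\subsection{Step 2: Applying the query bound}

Take the constants of Theorem~\ref{thm:bab} and let $G=\lceil3(\lambda+1)/\eta_0\rceil d$. Given a small $\eps$, let $d$ be the largest integer with $\eps\le\eps(d,G)$. Then $d=\Omega(\eps^{-1/49})$. Use the capacities and profiles of Theorem~\ref{thm:embed}, and put $s=\lfloor\min\{\eps n,H\}\rfloor$. Suppose that some ex-post group-strategyproof mechanism is $(\eps,s)$-acceptable with probability at least $1/H$ at every profile $\succ^T$.

Let $f:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz. For $z\in Z$, write $\Delta(z)=f(z/G)-z/G$, and set $T_h(z)=1$ if and only if $\Delta_h(z)>0$. Reading an entry of $T$ takes one query to $f$. Moreover,
\[
\|\Delta(z)-\Delta(z')\|_\infty\le(\lambda+1)\|z-z'\|_\infty/G .
\]
Let $z$ be a solution of $T$ and let $h\in[d]$. If $T_h$ takes both values on the cube of $z$, then $|\Delta_h(z)|\le(\lambda+1)/G$. If $T_h=0$ on the cube, then $z_h=0$, and hence $\Delta_h(z)=0$. The remaining case would give $z_h=G$ and $f_h(z/G)>1$, which is impossible. So every $z'$ within distance $2d$ of a solution satisfies
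\[
\|\Delta(z')\|_\infty\le(\lambda+1)(2d+1)/G\le\eta_0 .
\]

Draw $\lceil2H\rceil$ deterministic mechanisms independently from the lottery, and run the algorithm of Proposition~\ref{prop:sim} for each. Among all points read, take one that minimizes $\|\Delta(z')\|_\infty$ and return $z'/G$. With probability at least $1-(1-1/H)^{2H}>2/3$, the table $T$ is good for one of the draws. In that case we return an $\eta_0$-approximate fixed point. The number of queries is at most
\[
\lceil2H\rceil(H+1)^3=2^{O(\eps^{-1/50})},
\]
which is less than $2^{\gamma d}$ when $\eps$ is small enough. This contradicts Theorem~\ref{thm:bab}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Step 1: Prices and incentives}

If $\p_t\to\p$, then $A(\p_t,b)=A(\p,b)$ for large $t$, unless $b$ is one of the finitely many numbers $\p\cdot\x$. By dominated convergence, $\hat F$ is continuous. Also $\hat F^j(\p)=0$ whenever $p^j>1$. By Brouwer's theorem, the map sending $\p\in[0,2]^m$ to the projection of $\p+\hat F(\p)-(1-\eps_f/2)\cc/n$ onto $[0,2]^m$ has a fixed point. No coordinate of a fixed point equals $2$, so it satisfies~\eqref{eq:clear}.

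Both mechanisms are online and feasible by construction. Fix the arrival order and the budgets. In the choice-based mechanism, each menu depends only on the bundles assigned earlier. Suppose that a group's misreport changes the allocation, and consider the first agent whose bundle changes. Her menu is unchanged. So she must have misreported, and she no longer receives her favorite bundle from that menu. A member of the group is strictly worse off, which proves (a).

In the report-based mechanism, the first member of a group to arrive faces an unchanged menu and cannot strictly gain. This proves (b).

\subsection{Step 2: Market clearing}

We analyze the process in which exhausted goods are not deleted from menus. If its final allocation is feasible for $\cc$, it coincides with the actual mechanism.

Let $D(A)=\frac1n\sum_i\Ch_i(A)$ and $F(\p)=\mathbb E\,D(A(\p,b))$. In both mechanisms, each $\hat D(A)$ is an average over a uniform sample of $s_0$ agents. By Theorem~\ref{thm:hoef}, except with probability $2mJ\exp(-2\eta^2s_0)$, we have $\|\hat D(A)-D(A)\|_\infty\le\eta$ for all $A$. In that case $\|\hat F(\p)-F(\p)\|_\infty\le\eta$ for all $\p$.

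Condition on the ordered sample, which determines $\p$. The average expected demand $F'$ of the other agents satisfies $\|F'-F(\p)\|_\infty\le s/n$. Apply Theorem~\ref{thm:hoef} once to their order and once to their budgets. The consumption of good $j$ by the next $r$ agents differs from $rF'^j$ by more than $2\eta r$ with probability at most $4\exp(-2\eta^2r)$. Summing over $j$ and $r\ge s_0$ gives at most $4m\eta^{-2}\exp(-2\eta^2s_0)$. By the choice of $s_0$, the two failure probabilities add up to at most $\delta$.

Suppose that neither failure occurs, and let $k\ge\eps_nn\ge s/\eta$. Then $r=k-s\ge s_0$, and for every $j$,
\[
\Bigl|\sum_{i\le k}x_i^j-k\hat F^j(\p)\Bigr|\le s+r\Bigl(3\eta+\frac sn\Bigr)\le2s+3\eta k\le5\eta k\le\frac{\eps_f}2\cdot\frac{kc^j}n .
\]
By~\eqref{eq:clear}, the first $k$ agents consume at most $kc^j/n$ of good $j$, and at least $(1-\eps_f)kc^j/n$ if $p^j>0$. Taking $k=n$ shows that the allocation is feasible for $\cc$, so it is the allocation of the actual mechanism. It is therefore a DACEEI.

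Finally, $s\le\eta n\le\eps_fc^j/10$ for every $j$, and $s\le n/2$. The agents outside the sample thus consume at least $(1-2\eps_f)c^j$ of every good with a positive price. By Proposition~\ref{prop:eq}(a), the allocation is $(2\eps_f,s)$-acceptable. \qed

\end{document}
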